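# HOW OFTEN DOES THE RANK-BASED QMLE OF A BIVARIATE MIXTURE COPULA EXIST?

Claude

*Autonomous unpublished manuscript*

Mixtures of Gaussian, Clayton, and Gumbel copulas are routinely fitted by maximizing a likelihood evaluated at ranks. In the bivariate case, this likelihood is unbounded as soon as one observation has the same rank in both coordinates. For $T$ i.i.d. observations whose copula density is positive and satisfies a log-derivative bound and a tail expansion, we prove that the estimator exists with probability $\{A+o(1)\}T^{-\kappa}$. Here $0<A<\infty$ and $\kappa$ is an explicit sum of tail densities. When the data are tail dependent along the main diagonal only and the pseudo true value is unique, we also determine how fast a cap $B_T$ on the copula parameters may grow. Consistency is lost at $\log B_T\sim\Delta T/(\kappa\log T)$, where $\Delta$ is the Kullback–Leibler cost of dropping the least useful family. Finally, moving the offending observations by half a rank gives an estimator that exists for every tie-free sample and, under the same conditions, is consistent without any cap.

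## 1. INTRODUCTION

A copula is the joint distribution of a random vector whose margins have been made uniform. Because the margins are rarely known, copula likelihoods are usually evaluated at rescaled ranks. The resulting quasi maximum likelihood estimator (QMLE) was studied by Genest, Ghoudi, and Rivest (1995) and, for residuals and misspecified models, by Chen and Fan (2006).

No common one-parameter family describes both tails of financial returns well. Hu (2006) therefore fitted mixtures of several families, and Cai and Wang (2014) selected the components by penalized likelihood. Liu, Long, Zhang, and Li (2019) averaged separately fitted Gaussian, Clayton, and Gumbel copulas together with one further candidate, the rank-based QMLE of their mixture. They reported that this candidate greatly improves performance, and their optimality theorem assumes that it is root-$T$ consistent. In this article we ask how often it exists.

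Normal mixture likelihoods are unbounded because a component can collapse onto any data point (Day, 1969). Kasa and Rajan (2020) examined related degeneracies for the copula of a normal mixture. The bivariate components considered here can collapse only onto a diagonal of the unit square. Continuous data miss the diagonals, so with known margins the estimator exists almost surely. Ranks lie on a grid and can hit them. Existence thus becomes a version of Montmort's matching problem for the permutation that links the two rankings.

Mukherjee (2016, Corollary 1.7) proved that the number of fixed points of this permutation is asymptotically Poisson with mean $\int_0^1c_0(u,u)\,du$, provided that the copula density $c_0$ is positive and continuous on the closed square. That assumption excludes all three families above, except at independence. For the Clayton and Gumbel copulas the integral is infinite. Our main result covers such densities and gives the probability of no match to relative error $o(1)$, even when it tends to zero. The exponent of decay measures tail dependence, the feature that the mixture is meant to detect.

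We then study remedies. For location-scale mixtures, Tanaka and Takemura (2006) proved consistency when the scales are at least $\exp(-T^d)$, $0<d<1$. For copula mixtures, Y. Liu (2026) proved uniform convergence of the rank-based criterion on fixed compact parameter sets, and noted that the envelope used there fails without compactness. We find the exact threshold, including its constant, for growing parameter sets. We also show that a half-rank shift makes compactness unnecessary.

Section 2 relates existence to rank matches. Section 3 states the main results, Section 4 evaluates the exponent, and Section 5 concludes. Regularity conditions and proofs are in the Appendix.

## 2. MIXTURE COPULA MODELS AND RANK MATCHES

Let $(\varepsilon_{1t},\varepsilon_{2t})$, $t=1,\dots,T$, be i.i.d. with continuous margins $F_1,F_2$. Let $c_0$ be the density of $(U_t,V_t)=(F_1(\varepsilon_{1t}),F_2(\varepsilon_{2t}))$. Denote the two ranks of observation $t$ by $R_t$ and $S_t$, and put $n=T+1$.

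The working model is
$$c(u,v;\eta)=\sum_k\omega_kc_k(u,v;\theta_k),\qquad \omega_k\ge0,\quad \sum_k\omega_k=1,$$
where $k$ runs over two or all three of the following families: Gaussian with $\rho\in(-1,1)$, Clayton with $\theta\in[0,\infty)$, and Gumbel with $\theta\in[1,\infty)$. Let $\Theta$ be the resulting space of weights and parameters $\eta$. The model may be misspecified. The QMLE maximizes
$$Q_T(\eta)=\sum_{t=1}^T\log c(R_t/n,S_t/n;\eta).$$

Call observation $t$ a *direct match* if $R_t=S_t$ and a *reverse match* if $R_t+S_t=n$. Let $N_T^+$ and $N_T^-$ count these, and let $N_T$ count the observations that are matches of either kind.

**PROPOSITION 1.** *(i) If the model contains the Gaussian family, then $Q_T$ attains its maximum on $\Theta$ when $N_T=0$ and is unbounded otherwise. For the Clayton–Gumbel model, the same holds with $N_T^+$ in place of $N_T$.*

*(ii) The likelihood evaluated at $(U_t,V_t)$ attains its maximum on $\Theta$ almost surely.*

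A bounded penalty on the weights, such as SCAD, does not remove the unboundedness.

## 3. THEORETICAL RESULTS

Write $g(u)=c_0(u,u)+c_0(u,1-u)$, and define
$$\kappa_+=\lim_{s\downarrow0}s\{c_0(s,s)+c_0(1-s,1-s)\},\qquad \kappa_-=\lim_{s\downarrow0}s\{c_0(s,1-s)+c_0(1-s,s)\},$$
and $\kappa=\kappa_++\kappa_-$.

Conditions C.1–C.4 are stated in Appendix A.1. Condition C.1 bounds the derivatives of $\log c_0$, and Condition C.2 is a tail expansion. Both hold for all finite mixtures of the three families, of Frank and Joe copulas, and of their reflections.

**THEOREM 1.** *(i) Under Condition C.1, the ratio*
$$\Pr(N_T=0)\Big/\exp\Big\{-\int_{1/T}^{1-1/T}g(u)\,du\Big\}$$
*is bounded away from zero and infinity as $T\to\infty$.*

*(ii) Under Conditions C.1–C.2, there is a constant $A\in(0,\infty)$ such that*
$$\Pr(N_T=0)\sim A\,T^{-\kappa}.$$
*If $\kappa=0$, then $A=\exp(-\int_0^1g)$. If $\kappa>0$, then $\Pr(N_T=m)\sim AT^{-\kappa}(\kappa\log T)^m/m!$ for every fixed $m\ge0$.*

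*(iii) Under Conditions C.1–C.2, $N_T^\pm/\log T\to\kappa_\pm$ in probability.*

*Parts (i) and (ii) also hold for $N_T^+$, with its own constant $A$ and with $c_0(u,u)$ and $\kappa_+$ in place of $g(u)$ and $\kappa$.*

By Proposition 1, this gives the probability that the mixture QMLE exists. Its limit is below one even when $\kappa=0$. The optimality theorem of Liu et al. (2019) is not contradicted, but in this setting its consistency assumption cannot be met by the unrestricted global maximizer.

In financial applications the ranks are computed from residuals. Condition C.4 requires these to be uniformly accurate.

**PROPOSITION 2.** *Under Conditions C.1, C.2, and C.4 with $\kappa_+>0$, the criterion $Q_T$ computed from residual ranks is unbounded with probability tending to one.*

One remedy is to cap the parameters. Define the *sharpness* $b$ of a component as $(1-\rho^2)^{-1/2}$, $1+\theta$, and $\theta$ for the Gaussian, Clayton, and Gumbel families, respectively. Let $b(\eta)$ be the largest sharpness in the mixture. Let $\widehat\eta_T$ maximize $Q_T$ subject to $b(\eta)\le B_T$, where $B_T\to\infty$.

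Put $M(\eta)=E\log c(U_t,V_t;\eta)$. Condition C.3 says that $M$ has a unique maximizer $\eta^*$. Let $\Theta_0\subset\Theta$ be the set on which some weight is zero, and define
$$M_0=\sup_{\Theta_0}M,\qquad \Delta=M(\eta^*)-M_0.$$
We show that $\Delta>0$ and that $M_0$ is attained. We call the copulas attaining it the *best submixtures*.

**THEOREM 2.** *Suppose that Conditions C.1–C.3 hold with $\kappa_+>0=\kappa_-$, and that $(\log B_T)(\log T)/T\to\beta\in[0,\infty]$. The following limits hold in probability.*

*(i) If $\beta<\Delta/\kappa$, then $\widehat\eta_T\to\eta^*$.*

*(ii) If $\beta>\Delta/\kappa$, then $b(\widehat\eta_T)\to\infty$. If also $\beta<\infty$, then the smallest fitted weight tends to zero, and so does the uniform distance from the fitted copula to the set of best submixtures.*

Above the threshold, the estimator gives up an entire family in order to fit about $\kappa\log T$ observations. The threshold is generous because every family is needed. When one is superfluous, a much smaller cap already distorts model selection.

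**COROLLARY 1.** *Suppose that Conditions C.1–C.2 hold with $\kappa_+>0=\kappa_-$, and that a two-family model satisfies Condition C.3. Let $B_T=T^a$ with $a>1$. There is a $\gamma>0$ such that, with probability tending to one, adding the third family raises the capped maximum of $Q_T$ by at least $\gamma(\log T)^2$. Hence BIC prefers the larger model, even when the smaller one is correct.*

A second remedy needs no tuning. Replace $S_t$ by $S_t+1/2$ for every matched observation, and denote the resulting criterion by $Q_T^\dagger$.

**THEOREM 3.** *(i) For every sample without ties, $Q_T^\dagger$ has a maximizer $\widehat\eta^\dagger_T$ on $\Theta$.*

*(ii) Under Conditions C.1 and C.3, $\widehat\eta_T^\dagger\to\eta^*$ in probability.*

*(iii) Suppose also that $\eta^*$ is an interior point and that the Hessian of $M$ in the free parameters is nonsingular at $\eta^*$. Let $\widetilde\eta_T$ maximize $Q_T$ on a fixed compact neighborhood of $\eta^*$ in $\Theta$. Then $\widehat\eta_T^\dagger-\widetilde\eta_T=O_p\{T^{-1}(\log T)^K\}$ for some constant $K$.*

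*Under Condition C.4, these statements also hold for residual ranks.*

Thus the shifted estimator inherits any root-$T$ limit theory available for the QMLE on a compact set.

## 4. NUMERICAL ILLUSTRATION

Appendix A.6 shows that
$$\kappa_{\rm Clayton}=(1+\theta)2^{-2-1/\theta},\qquad \kappa_{\rm Gumbel}=\kappa_{\rm Joe}=(\theta-1)2^{1/\theta-2},$$
and that $\kappa=0$ for Gaussian and Frank copulas. In all these cases $\kappa_-=0$. The exponent of a mixture is the weighted sum of the exponents of its components. Table 1 evaluates these formulas. It involves no simulation.

**TABLE 1.** The exponent $\kappa$ for the sixteen bivariate copulas simulated by Liu et al. (2019). Column headings are the mixture weights.

| Families | Parameters | (½, ½, 0) | (½, 0, ½) | (0, ½, ½) | (⅓, ⅓, ⅓) |
|---|---|---|---|---|---|
| Gaussian, Clayton, Gumbel | 0.5, 5.8, 5.1 | 0.75 | 0.59 | 1.34 | 0.89 |
| | 0.7, 7.8, 7.1 | 1.01 | 0.84 | 1.85 | 1.23 |
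| Frank, survival Joe, Joe | 5.5, 4.8, 4.5 | 0.55 | 0.51 | 1.06 | 0.71 |
| | 7.5, 6.8, 6.5 | 0.80 | 0.76 | 1.57 | 1.05 |

For i.i.d. data from each of these copulas, the probability of existence tends to zero polynomially.

For Gaussian data, $\int_0^1g=2/(1-\rho^2)$. The three-family QMLE then exists with limiting probability $\exp\{-2/(1-\rho^2)\}$. This equals 0.135, 0.069, and 0.020 at $\rho=0$, 0.5, and 0.7.

## 5. CONCLUSION

Under our conditions, the tail densities of the data determine the polynomial rate at which the rank-based mixture QMLE ceases to exist. In the setting of Theorem 2, the same exponent fixes the threshold for parameter caps. A half-rank shift restores existence and, in regular cases, leaves first-order asymptotics unchanged.

Our analysis is bivariate. We have no closed form for $A$ when $\kappa>0$. For residuals we prove nonexistence but not its rate. The critical case of Theorem 2 and the range $a\le1$ in Corollary 1 remain open.

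## APPENDIX

### A.1. Notations and Conditions

Put
$$\bar u=\min(u,1-u),\qquad h(u)=-\log\bar u,\qquad H=h(u)+h(v),\qquad \delta=|\bar u-\bar v|.$$
Thus $\delta$ vanishes exactly on the two diagonals. The four *reflections* of $c_0$ are $c_0(u,v)$, $c_0(1-u,1-v)$, $c_0(u,1-v)$, and $c_0(1-u,v)$. The letter $K$ denotes constants that do not depend on $T$.

**Condition C.1.** The density $c_0$ is positive and continuously differentiable on $(0,1)^2$, and for some $L$,
$$\bar u\,|\partial_u\log c_0|\le L\{1+h(v)/h(u)\},\qquad \bar v\,|\partial_v\log c_0|\le L\{1+h(u)/h(v)\}.$$

**Condition C.2.** For each reflection $c$ of $c_0$, the limit $\lambda(x,y)=\lim_{s\downarrow0}s\,c(sx,sy)$ exists for all $x,y>0$, and $\int_0^{1/2}|c(s,s)-\lambda(1,1)/s|\,ds<\infty$.

**Condition C.3.** The function $M$ has a unique maximizer $\eta^*$ on $\Theta$.

**Condition C.4.** The residuals $\widehat\varepsilon_{it}$ have no ties, and for some $a>0$,
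$$\max_{i,t}|\operatorname{logit}F_i(\widehat\varepsilon_{it})-\operatorname{logit}F_i(\varepsilon_{it})|=O_p(T^{-a}).$$

**Remark 1.** Y. Liu (2026, Theorem 2) proved that any finitely many distinct copulas from the three families are linearly independent. Hence Condition C.3 holds when the model is correct, all weights are positive, and no component is the independence copula. Condition C.4 is a high-level condition. With normal margins it holds if $\max_{i,t}|\widehat\varepsilon_{it}-\varepsilon_{it}|/(1+|\varepsilon_{it}|)=O_p(T^{-a'})$ for some $a'>0$, because $(\operatorname{logit}\Phi)'(x)=O(1+|x|)$.

Under Condition C.1, each reflection $c$ satisfies
$$\|\nabla\log c\|\le K/s\quad\text{and}\quad c\le K/s\qquad\text{on }[s/2,3s/2]^2,\quad 0<s\le1/2.\tag{A.1}$$
The first bound is immediate. It makes all values of $c$ on this square comparable, and the second bound follows because the square has area $s^2$ and mass at most $s$. Similarly, $c(sx,sy)\le Kc(s,s)$ for small $s$, uniformly for $(x,y)$ in a compact subset of $(0,\infty)^2$.

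### A.2. Proof of Theorem 1

Define the permutation $\pi$ by $\pi(R_t)=S_t$. Let $\mathcal G$ be generated by the marginal order statistics $U_{(i)},V_{(j)}$. Then
$$\Pr(\pi=\sigma\mid\mathcal G)\ \propto\ \prod_{i=1}^Tc_0(U_{(i)},V_{(\sigma(i))}).\tag{A.2}$$

The *depth* of a rank is $d(i)=\min(i,n-i)$. A *site* is a pair $e=(i,j)$ with $d(i)=d(j)$, and $d(e)$ denotes this common depth. Put
$$X_e=\mathbf 1\{\pi(i)=j\},\qquad p_e=n^{-1}c_0(i/n,j/n).$$
Then $N_T=\sum_eX_e$. By (A.1), $p_e\le K/d(e)$, and the derivative of $c_0$ along either diagonal is $O(\bar u^{-2})$. Comparing sums with integrals gives
$$\sum_{d(e)>D}p_e=\int_{D/T}^{1-D/T}g(u)\,du+O(1/D),\qquad 1\le D\le T/4.\tag{A.3}$$

The first lemma averages over neighboring ranks, an idea used by Mukherjee (2016). Here the error must remain small relative to events of polynomially small probability.

**LEMMA A.1.** *Assume Condition C.1 and fix $q>0$. Let $e=(i,j)$ be a site of depth $r$. Let $I\ni i$ and $J\ni j$ be intervals of ranks with lengths in $[r^{3/4},4r^{3/4}]$. Let $Z\in[0,1]$ be a function of the marginal order statistics and of the indicators $\mathbf 1\{\pi(i')=j'\}$ with $i'\notin I$ and $j'\notin J$. Then, uniformly in all these choices,*
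$$E(ZX_e)=\{p_e+O(r^{-9/8})\}EZ+O(r^{-q}).$$

**Proof.** We may assume that $r$ is large and, by reflection, that $i=j=r$. Put $s=r/n$. Let $G\in\mathcal G$ be the event on which

- $|nU_{(i')}-i'|\le r^{5/8}$ for all $i'\in I$, and $|nV_{(j')}-j'|\le r^{5/8}$ for all $j'\in J$;
- $h(U_t)$ and $h(V_t)$ are at most $(q+1)\log T$ for all $t$.

Binomial tail bounds give $\Pr(G^c)\le Kr\exp(-r^{1/4}/K)+4T^{-q}=O(r^{-q})$.

On $G$, the $U_{(i')}$ with $i'\in I$ lie within $Ksr^{-1/4}$ of $s$. Since $\log T\le\log r+h(s)$, Condition C.1 bounds $|\partial_u\log c_0(u,V_t)|$ there by $K(\log r)/s$, for every $t$. Exchanging two rows in $I$ therefore multiplies the weight in (A.2) by $1+O(r^{-1/8})$. The same holds for two columns in $J$.

Fix $(i',j')\in I\times J$. Exchanging rows $r,i'$ and columns $r,j'$ maps $\{\sigma:\sigma(r)=r\}$ bijectively onto $\{\sigma:\sigma(i')=j'\}$, and leaves $Z$ unchanged. Averaging over $(i',j')$ gives
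$$E(Z\mathbf 1_GX_e)=\{1+O(r^{-1/8})\}\,E\Big(Z\mathbf 1_G\frac{W}{|I||J|}\Big),\tag{A.4}$$
where $W=\#\{i'\in I:\pi(i')\in J\}$.

On $G$, the count $W$ lies between the numbers of sample points in two deterministic rectangles. Their sides are $\{|I|+O(r^{5/8})\}/n$ and $\{|J|+O(r^{5/8})\}/n$. By (A.1), both binomial counts have mean
$$p_e|I||J|\{1+O(r^{-1/8})\}=p_e|I||J|+O(r^{3/8})=O(r^{1/2}).$$
By Bernstein's inequality, each is within $r^{3/8}$ of its mean except with probability $2\exp(-r^{1/4}/K)$. Hence $W/(|I||J|)=p_e+O(r^{-9/8})$ outside an event of probability $O(r^{-q})$. This ratio never exceeds one, so (A.4) proves the lemma. ∎

**LEMMA A.2.** *Assume Condition C.1 and fix $q>0$. Let $T$ be large and $1\le D\le T/4$. Let $Z\in[0,1]$ be a function of the marginal order statistics and of the $X_e$ with $d(e)\le D$. Then, uniformly in $D$, $Z$, and numbers $z_e\in[0,1]$, with $0^0=1$,*
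$$E\Big(Z\prod_{d(e)>D}z_e^{X_e}\Big)\exp\Big\{\sum_{d(e)>D}(1-z_e)p_e\Big\}=\{1+O(D^{-1/8})\}EZ+O(D^{-q}).$$

**Proof.** Put $r_1=\lfloor T/2-T^{3/4}\rfloor$ and
$$Z_r=Z\prod_{D<d(e)\le r}z_e^{X_e},\qquad \mu_r=EZ_r,\qquad \nu_r=\sum_{d(e)=r}(1-z_e)p_e.$$
We have $\nu_r\le K_0/r$, where $K_0$ depends only on $c_0$.

For a site $(i,j)$ of depth $r\in(D,r_1]$, let $I$ and $J$ consist of $\lceil r^{3/4}\rceil$ ranks running from $i$ and $j$ toward the center. These intervals contain no rank of depth below $r$ and do not cross the center. Lemma A.1 therefore applies to $Z_{r-1}$.

Consider two distinct sites $e,e'$ of depth $r$. If they share a row or column, then $X_eX_{e'}=0$. Otherwise the row and column of $e'$ lie outside the intervals chosen for $e$. Two applications of Lemma A.1 then give
$$E(Z_{r-1}X_{e'}X_e)\le Kr^{-2}\mu_{r-1}+Kr^{-q}.$$
Expanding the product over the four sites of depth $r$, we obtain
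$$\mu_r=\{1-\nu_r+O(r^{-9/8})\}\mu_{r-1}+O(r^{-q}).$$
Thus $\mu_r'=\mu_r\exp(\sum_{D<k\le r}\nu_k)$ satisfies
$$\mu_r'=\{1+O(r^{-9/8})\}\mu_{r-1}'+O(r^{K_0-q}).$$
For $q>K_0+1$, iteration gives $\mu'_{r_1}=\{1+O(D^{-1/8})\}EZ+O(D^{K_0+1-q})$.

There remain $O(T^{3/4})$ central sites, whose $p_e$ sum to $O(T^{-1/4})$. Apply Lemma A.1 to each with $I=J=\{i:d(i)>r_1\}$. This bounds the sum of their $E(Z_{r_1}X_e)$ by $KT^{-1/4}\mu_{r_1}+KT^{1-q}$. Including them changes $\mu'_{r_1}$ by $O(T^{-1/4})\mu_{r_1}'+O(T^{K_0+1-q})$. Since $q$ is arbitrary, the lemma follows. ∎

**Part (i).** Let $E_D$ be the event that no match has depth above $D$. Lemma A.2 with $Z=1$, $z_e=0$, and $D$ fixed gives the upper bound, by (A.3).

For the lower bound, fix $D\ge3$ so large that Lemma A.2 yields
$$E(Z\mathbf 1_{E_D})\ge\tfrac14\exp\Big(-\sum_{d(e)>D}p_e\Big)\qquad\text{whenever }EZ\ge\tfrac12.\tag{A.5}$$
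Let $Z$ indicate that all $\bar U_t$ and $\bar V_t$ are at least $1/(\Lambda T)$, and that $U_{(D)}$ and $1-U_{(n-D)}$ are at most $\Lambda/T$. For a large constant $\Lambda$, we have $EZ\ge1/2$ for all large $T$.

Consider the group that permutes the first $D$ rows among themselves and the last $D$ rows among themselves. It preserves $E_D$. On $\{Z=1\}$, Condition C.1 shows that it changes the weight in (A.2) by at most a constant factor.

Every orbit contains a permutation with no match of depth at most $D$. Indeed, within either block of rows, each of the $D$ points would be a match in at most one row, and each row would make at most two of the points matches. Since $D\ge3$, Hall's theorem gives an assignment that avoids all matches.

Orbits have $(D!)^2$ elements, so $\Pr(N_T=0)\ge E(Z\mathbf 1_{E_D})/K$. Now use (A.5) and (A.3).

**Part (ii).** We first show that, for fixed $D$, the probability of no match of depth at most $D$ has a limit $a_D$.

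Fix $\Lambda$. For each observation, and each coordinate in which it lies within $\Lambda/T$ of an endpoint, record that endpoint and $T$ times the distance. Records with two entries have intensity $T^{-1}c(x/T,y/T)$ on $[0,\Lambda]^2$, where $c$ is the relevant reflection. This intensity converges pointwise by Condition C.2 and is locally bounded. It gives mass at most $2\epsilon$ to $\{\min(x,y)\le\epsilon\}$, so it converges in $L^1$. Because the margins are uniform, the intensities of records with one entry also converge in $L^1$.

The process of nonempty records therefore converges in total variation to a Poisson process. It determines all matches of depth at most $D$, unless one of the four edges has fewer than $D$ records. The limiting probability of that exception vanishes as $\Lambda\to\infty$. Hence $a_D$ exists. If $\kappa=0$, records with two entries disappear in the limit, and $a_D=1$.

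By (A.3) and Condition C.2, there is a constant $\gamma_0$ such that, as $T\to\infty$,
$$\sum_{d(e)>D}p_e=\kappa\log(T/D)+\gamma_0+O(1/D)+o(1).$$
If $\kappa=0$, then $\gamma_0=\int_0^1g$.

Fix $\tau\ge0$ and put $z=\tau/\log T$. Apply Lemma A.2 with $q=\kappa+1$, $z_e=z$, and $Z=\prod_{d(e)\le D}z^{X_e}$. Since $EZ\to a_D$, every limit point of $T^\kappa e^{-\kappa\tau}Ez^{N_T}$ equals
$$e^{-\gamma_0}D^\kappa a_D\{1+O(D^{-1/8})\}+O(1/D).$$
For $\tau=0$, part (i) places these limit points in a compact subset of $(0,\infty)$. Letting $D\to\infty$ shows that $e^{-\gamma_0}D^\kappa a_D$ converges to some $A\in(0,\infty)$, and that all limit points equal $A$, for every $\tau$. Thus
$$\sum_{m\ge0}T^\kappa\Pr(N_T=m)\,(\tau/\log T)^m\to Ae^{\kappa\tau},\qquad\tau\ge0.$$
These power series have nonnegative coefficients, so their coefficients converge. This proves (ii).

**Part (iii).** Apply Lemma A.2 with $Z=1$, with $z_e=\exp(-\tau/\log T)$ at direct sites, and with $z_e=1$ elsewhere. Take $D=\lceil\sqrt{\log T}\rceil$. At most $2D$ matches are omitted, so
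$$E\exp(-\tau N_T^+/\log T)\to e^{-\tau\kappa_+}.$$
Reverse matches are treated in the same way. Taking $D=\lfloor T^{1-\epsilon}\rfloor$ instead gives, for $0<\epsilon<1$,
$$\#\{\text{direct matches of depth}>T^{1-\epsilon}\}/\log T\to\epsilon\kappa_+\quad\text{in probability}.\tag{A.6}$$

The versions of (i) and (ii) for $N_T^+$ follow by using only direct sites throughout. ∎

### A.3. Proofs of Propositions 1 and 2

**LEMMA A.3.** *(a) A component of sharpness $b$ satisfies $c_k(u,v)\le3b\,e^{-b\delta}/(\bar u\bar v)$. For the Clayton and Gumbel families, $\delta$ may be replaced by $|u-v|\ge\delta$.*

*(b) If $b\ge2$, then $c_k(u,u)\ge b/8$, where $\rho>0$ in the Gaussian case. If $\rho<0$, the same bound holds at $(u,1-u)$.*

*(c) On compact subsets of $\Theta$, $|\log c(u,v;\eta)|\le KH$. Near an interior point, the first three $\eta$-derivatives of $\log c$, and $\bar v\,\partial_v\nabla_\eta\log c$, are bounded by $KH^K$.*

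**Proof.** For the Gaussian family, put $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$. Then
$$c_k=b\exp\{(x^2+y^2)/2-b^2(x^2+y^2-2\rho xy)/2\}.\tag{A.7}$$
We have $x^2\le2h(u)$ and $x^2+y^2-2\rho xy\ge(|x|-|y|)^2\ge\delta^2$. Since $b^2\delta^2/2\ge b\delta-1/2$, (a) follows. Also $c_k(u,u)=b\exp\{\rho x^2/(1+\rho)\}$. This gives (b) for $\rho>0$, and reflection gives it for $\rho<0$.

For the Clayton family,
$$c_k=(1+\theta)(uv)^{-1-\theta}(u^{-\theta}+v^{-\theta}-1)^{-2-1/\theta}.\tag{A.8}$$
If $u\le v$, this is at most $(b/u)(u/v)^b\le(b/u)e^{-b(v-u)}$. On the diagonal it equals $(b/u)(2-u^\theta)^{-2-1/\theta}$, which is at least $b/8$ for $\theta\ge1$.

For the Gumbel family, put $x=-\log u$, $y=-\log v$, and $\zeta=(x^\theta+y^\theta)^{1/\theta}$. Then
$$c_k=e^{x+y-\zeta}(xy/\zeta^2)^{\theta-1}\{1+(\theta-1)/\zeta\}.\tag{A.9}$$
If $u\le v$, then $\zeta\ge x\ge\bar u$ and $xy/\zeta^2\le y/x\le e^{-(v-u)}$, which gives (a). On the diagonal with $\theta\ge2$, we have $e^{2x-\zeta}\ge e^{x/2}\ge x$. Hence $c_k\ge(\theta-1)/4\ge b/8$.

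Part (c) follows by taking logarithms in (A.7)–(A.9) and differentiating, using these facts:

- The quantities $\Phi^{-1}(u)^2$, $|\log u|$, and $|\log(-\log u)|$ are $O\{h(u)\}$, and $\zeta\le H$.
- The derivatives of $\Phi^{-1}(v)$, $\log v$, and $\log(-\log v)$ are $O(1/\bar v)$.
- For $s,t\ge0$, the function $\log(e^s+e^t-1)$ lies in $[0,s+t]$ and has bounded derivatives of each positive order.
- The function $\log\sum_ke^{s_k}$ also has bounded derivatives of each positive order. This handles both $\log\zeta$ and the passage from components to mixtures. ∎

Compactify $\Theta$ to $\overline\Theta$ by allowing $\rho=\pm1$ and $\theta=\infty$, and give such components density zero. By Lemma A.3(a), $c(u,v;\eta)$ is continuous on $\Omega\times\overline\Theta$, where $\Omega=\{(u,v)\in(0,1)^2:\delta>0\}$. Write $\partial=\overline\Theta\setminus\Theta$. For $\eta\in\partial$, renormalizing the remaining weights gives
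$$c(\cdot;\eta)=w\,c(\cdot;\eta'),\qquad0\le w\le1,\quad\eta'\in\Theta_0.\tag{A.10}$$

**Proof of Proposition 1.** If all evaluation points lie in $\Omega$, the likelihood is continuous on $\overline\Theta$. By (A.10), its maximum is attained in $\Theta$. This proves (ii) and the existence claim in (i). For the Clayton–Gumbel model, use $\{u\ne v\}$ in place of $\Omega$.

Suppose that there is a match of the relevant kind. Give weight $1/2$ to one family at independence. Give weight $1/2$ to another, and let its sharpness tend to infinity as in Lemma A.3(b). Every term of $Q_T$ is at least $-\log2$, and the matched term diverges. ∎

**Proof of Proposition 2.** Fix $D$. At each end of each margin, the gaps between the logits of the $D+1$ most extreme uniform order statistics have strictly positive limits in distribution. By Condition C.4, with probability tending to one, residuals and innovations assign all ranks of depth at most $D$ to the same observations.

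By the proof of Theorem 1(ii), the limiting probability of no direct match at these depths is $O(D^{-\kappa_+})$. Let $D\to\infty$ and apply Proposition 1(i). ∎

### A.4. Proofs of Theorem 2 and Corollary 1

We use the compactification argument of Wald (1949) and Kiefer and Wolfowitz (1956). By Lemma A.3(a),
$$\log c(u,v;\eta)\le\mathcal E(u,v):=\log\{2/(\bar u\bar v\delta)\}\qquad\text{on }\Omega\times\overline\Theta.$$
Let $\mathbb P_T$ put mass $1/T$ either on each unmatched point $(R_t/n,S_t/n)$, or on each of the $T$ points used in $Q_T^\dagger$. The next lemma covers both choices.

**LEMMA A.4.** *Assume Condition C.1, and Condition C.4 if residuals are used.*

*(a) If $f$ is continuous on $\Omega$ and $|f|\le K\mathcal E^K$, then $\mathbb P_Tf\to Ef(U_t,V_t)$ in probability.*

*(b) The function $M$ is upper semicontinuous on $\overline\Theta$. If $F\subset\overline\Theta$ is closed and $m>\sup_FM$, then $\sup_F\mathbb P_T\log c(\cdot;\eta)<m$ with probability tending to one.*

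**Proof.** Put $\delta_t=\delta(U_t,V_t)$. Splitting according to whether $\bar U_t\le2s$ and using (A.1), we find for small $s$ that
$$\Pr(\delta_t\le s)\le4s+Ks\log(1/s)\le K\sqrt s.$$
Hence $\mathcal E(U_t,V_t)$ has moments of all orders.

By the Dvoretzky–Kiefer–Wolfowitz inequality, and Condition C.4 where relevant, there is an $\alpha>0$ with the following property. With probability tending to one, every rank point, shifted or not, is within $\ell^1$-distance $T^{-\alpha}$ of $(U_t,V_t)$. A matched observation then has $\delta_t\le T^{-\alpha}$, so
$$N_T/T=O_p(T^{-\alpha/2}).\tag{A.11}$$
It follows that $\mathbb P_T$ converges weakly, in probability, to the law of $(U_t,V_t)$.

Let $\widetilde\delta_t$ be the value of $\delta$ at a point charged by $\mathbb P_T$. Always $\widetilde\delta_t\ge1/(2n)$. On the event above, $\widetilde\delta_t\ge\delta_t/2$ whenever $\delta_t>2T^{-\alpha}$. Together these bounds give $\log(1/\widetilde\delta_t)\le K\log(2/\delta_t)$. Averages of powers of $H$ are bounded deterministically, because each rank occurs once in each coordinate. Thus every moment of $\mathcal E$ under $\mathbb P_T$ is $O_p(1)$, and (a) follows by truncation.

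For a closed ball $O\subset\overline\Theta$ and $l>0$, part (a) applies to
$$f_{O,l}=\max\{-l,\ \sup_{\eta\in O}\log c(\cdot;\eta)\}.$$
As $O$ shrinks to $\eta$ and $l\to\infty$, monotone convergence gives $Ef_{O,l}\downarrow M(\eta)$. This proves upper semicontinuity. Covering $F$ by finitely many balls with $Ef_{O,l}<m$ proves the rest of (b). ∎

Under Condition C.3, all weights of $\eta^*$ are positive, since the parameter of a component with zero weight is arbitrary. By (A.10), $M<M(\eta^*)$ on $\partial$ and $\sup_\partial M\le M_0$. Conversely, every density from $\Theta_0$ is represented in $\partial$. As $\partial$ is compact,
$$\max_\partial M=M_0<M(\eta^*).\tag{A.12}$$
The value $M_0$ is finite, because the independence copula gives $M=0$. Hence $w=1$ in (A.10) at every maximizer on $\partial$. These maximizers therefore represent exactly the best submixtures.

**Proof of Theorem 2.** Use the unmatched version of $\mathbb P_T$. By Lemma A.3(a), each matched term of $Q_T(\eta)$ is at most $\log b(\eta)+K\log T$. By Theorem 1(iii), uniformly in $\eta$,
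$$T^{-1}Q_T(\eta)\le\mathbb P_T\log c(\cdot;\eta)+T^{-1}N_T\log b(\eta)+o_p(1).\tag{A.13}$$
By Lemmas A.3(c) and A.4(a), $T^{-1}Q_T(\eta)\to M(\eta)$ in probability for each fixed $\eta\in\Theta$.

(i) The compact sets $\{\eta\in\overline\Theta:b(\eta)\ge B\}$ decrease to $\partial$. By (A.12) and upper semicontinuity, we can fix $B$ with
$$\sup_{b(\eta)\ge B}M(\eta)+\kappa\beta<M(\eta^*).$$
By (A.13) and Lemma A.4(b), $b(\widehat\eta_T)<B$ with probability tending to one. On $\{b(\eta)\le B\}$, the middle term on the right of (A.13) is $o_p(1)$. Apply Lemma A.4(b) to this set with an open neighborhood of $\eta^*$ removed. Consistency follows.

(ii) Take a best submixture and multiply its weights by $1-1/T$. Give weight $1/T$ and sharpness $B_T$ to an unused family, with $\rho>0$ if it is the Gaussian. By Lemma A.3(b), each direct match contributes at least $\log\{B_T/(8T)\}$. Therefore
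$$T^{-1}Q_T(\widehat\eta_T)\ge M_0+T^{-1}N_T^+\log B_T+o_p(1).\tag{A.14}$$
The right side tends to $M_0+\kappa\beta>M(\eta^*)$. For each fixed $B$, (A.13) and Lemma A.4(b) bound $T^{-1}Q_T$ on $\{b(\eta)\le B\}$ by $M(\eta^*)+o_p(1)$. Hence $b(\widehat\eta_T)\to\infty$.

If $\beta<\infty$, then $T^{-1}(N_T-N_T^+)\log B_T=o_p(1)$, because $\kappa_-=0$. Comparing (A.13) with (A.14) gives
$$\mathbb P_T\log c(\cdot;\widehat\eta_T)\ge M_0-o_p(1).$$
Since $\widehat\eta_T$ approaches $\partial$, Lemma A.4(b) and compactness show that it approaches $\{\eta\in\partial:M(\eta)=M_0\}$. On that set the components of infinite sharpness have zero weight. Both remaining claims follow. ∎

**Proof of Corollary 1.** By Theorem 2(i), the two-family estimator $\widehat\eta_T$ is consistent. Lemma A.3(a) then gives $c(u,u;\widehat\eta_T)\le K/\bar u^2$ for all $u$, with probability tending to one.

Mix in the third family with weight $1/T$ and sharpness $T^a$. No term of $Q_T$ falls by more than $-\log(1-1/T)$. Put $\epsilon=\min\{(a-1)/4,1/2\}$. Each direct match of depth above $T^{1-\epsilon}$ gains at least
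$$\log(T^{a-1}/8)-\log(KT^{2\epsilon})\ge\tfrac12(a-1)\log T-O(1).$$
By (A.6), there are $\{\epsilon\kappa_++o_p(1)\}\log T$ such matches. ∎

### A.5. Proof of Theorem 3

All points used in $Q_T^\dagger$ lie in $\Omega$, so (i) follows as in Proposition 1. By (A.12), $\eta^*$ is the unique maximizer of $M$ on $\overline\Theta$. Lemma A.4 gives (ii).

For (iii), Lemma A.3(c) and (A.11) show that $T^{-1}(Q_T-Q_T^\dagger)\to0$ in probability, uniformly on compact sets. Hence $\widetilde\eta_T$ is also consistent. With probability tending to one, both estimators solve their first-order conditions.

By Lemma A.3(c), uniformly near $\eta^*$,
$$\|\nabla Q_T^\dagger-\nabla Q_T\|\le K(\log T)^K\sum_{j=1}^T1/d(j)=O\{(\log T)^{K+1}\}.$$
By Lemmas A.3(c) and A.4(a), $T^{-1}\nabla^2Q_T^\dagger$ converges in probability to $\nabla^2M(\eta^*)$, uniformly on shrinking neighborhoods of $\eta^*$. Expanding $\nabla Q_T^\dagger$ between the two estimators proves (iii). ∎

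### A.6. Verification of Conditions C.1 and C.2

Both conditions are preserved by reflection and by finite mixing. For Condition C.1, this is because the logarithmic derivative of a mixture is a convex combination of those of its components. The independence copula satisfies both conditions. By the bound following (A.1), Condition C.2 holds with $\lambda=0$ at any corner where the reflected density satisfies $c(s,s)=O(s^{-\alpha})$ with $\alpha<1$.

*Gaussian.* By (A.7) and Mills' ratio,
$$\bar u|\partial_u\log c|\le K(|x|+|y|)/(1+|x|).$$
Since $(1+|x|)^2$ is comparable to $h(u)$, Condition C.1 holds. Also $c(s,s)=O(s^{-2\max(\rho,0)/(1+\rho)})$, and reflection changes at most the sign of $\rho$. Thus $\kappa=0$. Integrating $b\exp\{\rho x^2/(1+\rho)\}$ against the standard normal density gives $\int_0^1c(u,u)\,du=1/(1-\rho)$. Hence $\int_0^1g=2/(1-\rho^2)$.

*Clayton, $\theta>0$.* By (A.8), $u|\partial_u\log c|\le1+\theta$, and
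$$s\,c(sx,sy)=(1+\theta)(xy)^{-1-\theta}(x^{-\theta}+y^{-\theta}-s^\theta)^{-2-1/\theta}.$$
This converges, and $c(s,s)=(1+\theta)2^{-2-1/\theta}/s+O(s^{\theta-1})$. The density is bounded near the other three corners.

*Gumbel, $\theta>1$.* By (A.9), $|\partial_x\log c|\le1+3\theta/x$, which gives Condition C.1. At the upper corner,
$$\lambda(x,y)=(\theta-1)(xy)^{\theta-1}(x^\theta+y^\theta)^{1/\theta-2},\tag{A.15}$$
and $c(1-s,1-s)=\lambda(1,1)/s+O(1)$. Moreover, $c(s,s)=O(s^{2^{1/\theta}-2})$, and the density is bounded near the other two corners.

*Joe, $\theta>1$.* The survival Joe density is
$$(uv)^{\theta-1}S^{1/\theta-2}(\theta-1+S),\qquad S=u^\theta+v^\theta-u^\theta v^\theta.$$
Since $0\le u\,\partial_uS\le\theta S$, Condition C.1 holds. At the origin the limit is (A.15), with diagonal remainder $O(s^{\theta-1})$. The density is bounded near the other corners.

*Frank.* The density is smooth and positive on the closed square, so both conditions hold with $\kappa=0$.
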